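# The size of absorbing and trapping sets that are termatiko

Claude

*Autonomous unpublished manuscript*

**Abstract**

Termatiko sets cause the Interval-Passing Algorithm of compressed sensing to fail, much as absorbing and trapping sets cause iterative decoders to fail. We study how small a set can be if it causes both kinds of failure without being a stopping set. In a $j$-left regular Tanner graph of girth at least 6, every such absorbing set has more than $9j/8$ variable nodes, and this is sharp up to an additive constant. For elementary $(a,b)$-trapping sets of this kind with $j<a<2j$, we find the asymptotically sharp lower bound on $b$. For girth at least 8, we determine the smallest size of an elementary absorbing set of this kind, up to constant factors, in terms of Ruzsa–Szemerédi graphs. This size is $j^{1+o(1)}$ but is not $O(j)$.

## 1 Introduction

The goal of compressed sensing is to reconstruct a sparse vector $\mathbf x$ from a short vector of measurements $M\mathbf x$. When $M$ is sparse and both $M$ and $\mathbf x$ are nonnegative, the Interval-Passing Algorithm (IPA) [1] attempts this by passing messages on the Tanner graph of $M$. Yakimenka and Rosnes [2] characterized its failures by means of *termatiko sets*.

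Iterative decoders for low-density parity-check codes have their own obstructions, including stopping sets [3], trapping sets [4] and absorbing sets [5]. Parity-check matrices are often reused as measurement matrices, so it is useful to know which of these structures also obstruct the IPA. Every stopping set does.

Benson, Bolkema, Haymaker, Kelley, Kingan, Matthews and Năstase [6] took up this question for trapping and absorbing sets in 3-left regular graphs of girth at least 6. They showed that the $(3,3)$- and $(4,2)$-absorbing sets are never termatiko, while a $(4,4)$- and a $(5,3)$-trapping set can be [6, Propositions 3.7 and 3.8]. For general left degree $j$ and girth at least 6, a nonempty termatiko set has at least $j$ nodes [2], and this is attained [6, Theorem 3.4]. Termatiko sets of array-based matrices are studied in [2, 7], and small trapping sets are studied without reference to the IPA in [8, 9]. We know of no extension of the two propositions of [6] to general $j$.

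In this paper, we extend them to every $j\ge3$ and find how far such results can go. Consider termatiko sets that are not stopping sets. In girth at least 6, an absorbing set of this kind has more than $9j/8$ nodes, and we construct examples with $9j/8+O(1)$ nodes. An elementary $(a,b)$-trapping set of this kind with $j<a<2j$ satisfies $b>\beta(a/j)j^2$, for an explicitly defined function $\beta$ that is asymptotically best possible. All restrictions disappear just above this range: every elementary trapping set with no 4-cycle and at least $2j+2$ nodes is termatiko in some graph of girth at least 6.

Girth 8 behaves differently. Absorbing sets, stopping sets and termatiko sets of size $O(j)$ all still exist. However, an elementary absorbing set that is termatiko and is not a stopping set must have superlinear size. We show that finding the smallest such size is equivalent, up to constant factors, to a case of the induced matching problem of Ruzsa and Szemerédi [10].

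Section 2 contains definitions and basic observations. The lower bounds for girth 6 are in Section 3, and the matching constructions are in Section 4. Section 5 treats girth 8, and Section 6 lists some remaining questions.

## 2 Preliminaries

A *Tanner graph* $G=(V,W;E)$ is a bipartite graph with variable nodes $V$ and check nodes $W$. It is *$j$-left regular* if every variable node has degree $j$. We assume throughout that $j\ge3$, and we place no condition on check degrees. Girth at least 6 means that two variable nodes share at most one check. We write $N(X)$ for the neighborhood of $X$, and refer to the neighbors of a variable node as its checks.

Fix a nonempty set $T\subseteq V$, and let $G_T$ be the subgraph induced by $T\cup N(T)$. For $c\in N(T)$, let $d(c)$ be its degree in $G_T$. We call $c$ a *leaf check* if $d(c)=1$. Let $T_1$ be the set of nodes of $T$ that have a leaf check, and let $T_0=T\setminus T_1$. Then $T$ is a *stopping set* if $T_1=\emptyset$.

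**Definition 2.1** ([2, 6]). Let $U=\{u\in V\setminus T: N(u)\subseteq N(T)\}$. The set $T$ is *termatiko* if every $c\in N(T)$ satisfies one of the following conditions.

I. The check $c$ has a neighbor in $U$.

II. The check $c$ has no neighbor in $U$ and has at least two neighbors in $T_0$.

**Definition 2.2.** The set $T$ is an *$(a,b)$-trapping set* if $|T|=a$ and $d(c)$ is odd for exactly $b$ checks. It is an *$(a,b)$-absorbing set* if, in addition, every node of $T$ has more than $j/2$ checks with $d(c)$ even. It is *elementary* if $d(c)\le2$ for all $c\in N(T)$.

The four sets considered in [6] are elementary. An elementary set is described by its *normal graph* (see [8]), which has vertex set $T$ and one edge for each check with $d(c)=2$. A vertex of degree $k$ in the normal graph has $j-k$ leaf checks. The graph $G_T$ has girth at least 6 when the normal graph is simple, and at least 8 when it is also triangle-free.

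**Example 2.3.** Let $k=\lfloor j/2\rfloor+1$. The normal graphs $K_{k+1}$ and $K_{k,k}$ give absorbing sets with about $j/2$ nodes in girth 6 and about $j$ nodes in girth 8.

Next, take the cells of a $j\times j$ grid as checks, and its rows and columns as variable nodes. This graph has girth 8, and the rows form a termatiko set of size $j$ [6].

Finally, the normal graphs $K_{j+1}$ and $K_{j,j}$ give absorbing sets that are stopping sets. They are termatiko in every graph that contains them, which is why we exclude stopping sets from the problem.

For a termatiko set $T$, we write $a=|T|$ and $n=|U|$.

**Lemma 2.4.** *Let $G$ be $j$-left regular with girth at least 6, and let $T$ be a termatiko set that is not a stopping set.*

*(a) We have $n\ge1$ and $a\ge j$. Every $u\in U$ is adjacent to at least $2j-a$ and at most $|T_1|$ leaf checks.*

*(b) If $T$ is elementary, then every check of a node in $T_1$ satisfies Condition I, and $n\ge j$.*

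*Proof.* A leaf check must satisfy Condition I, so $U\ne\emptyset$. The $j$ checks of a node $u\in U$ have disjoint nonempty neighborhoods in $T$, so $a\ge j$. If $s$ of them are leaf checks, then $s\le|T_1|$ and $s+2(j-s)\le a$. This proves (a).

If $T$ is elementary, a check of $v\in T_1$ has at most one neighbor in $T_0$, so it satisfies Condition I. The $j$ checks of $v$ have disjoint neighborhoods in $U$, which gives $n\ge j$. □

## 3 Lower bounds in girth six

In this section we compare two constraints on $U$. It must be large enough to cover the checks, but its nodes must avoid sharing two leaf checks. The second constraint is a pair count in the style of the Johnson bound [11].

Let $\psi$ be the piecewise linear function on $[0,\infty)$ that equals $r(r-1)$ at each integer $r$. Thus
$$\psi(r)=m(2r-m-1)\qquad(m\le r\le m+1,\quad m=0,1,2,\dots).$$
It is convex and nondecreasing. Put $\kappa(r)=\psi(r)/r^2$, with $\kappa(0)=0$. On $(m,m+1)$ we have $\kappa'(r)=2m(m+1-r)/r^3$, so $\kappa$ is nondecreasing. Also $\kappa(2)=1/2$, $\kappa(7/2)=36/49$, and $\kappa(r)\to1$ as $r\to\infty$.

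**Lemma 3.1.** *Under the hypotheses of Lemma 2.4, suppose that $w=2j-a>0$ and that $T$ has $b_1$ leaf checks. Then*
$$b_1>w^2\,\kappa(nw/b_1).$$

*Proof.* For a leaf check $c$, let $r_c$ be its number of neighbors in $U$. Lemma 2.4(a) gives $\sum_c r_c\ge nw$. Two nodes of $U$ share at most one check, so by convexity
$$n^2>n(n-1)\ge\sum_c\psi(r_c)\ge b_1\psi(nw/b_1)=\frac{n^2w^2}{b_1}\,\kappa(nw/b_1).\qquad\square$$

Our first bound applies to all absorbing sets, elementary or not.

**Theorem 3.2.** *Let $G$ be a $j$-left regular Tanner graph with girth at least 6. If an absorbing set $T$ is termatiko and is not a stopping set, then $|T|>9j/8$.*

*Proof.* Suppose that $a=j+e$ with $e\le j/8$. By Lemma 2.4(a), $e\ge0$ and $|T_1|\ge j-e$, so $|T_0|\le2e$.

For $v\in T_1$, let $z_v$ be the number of checks of $v$ that satisfy Condition II. These checks have disjoint neighborhoods in $T_0$, each of size at least two, so $z_v\le e$. The other checks of $v$ have disjoint nonempty neighborhoods in $U$. Hence $n\ge j-e$, and in particular $n-j/2\ge e/2$.

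For $y\in T_0$ we have $\sum_{c\in N(y)}(d(c)-1)\le a-1$. Thus $\sum_{c\in N(y)}(d(c)-2)\le e$, and all terms of this sum are nonnegative. A check that satisfies Condition II has at least two neighbors in $T_0$, so
$$\sum_{v\in T_1}z_v\le\sum_{c\text{ satisfying II}}(d(c)-2)\le\frac12\sum_{y\in T_0}\sum_{c\in N(y)}(d(c)-2)\le\frac{|T_0|e}{2}.$$

Let $x_v$ be the number of edges between $U$ and the leaf checks of $v\in T_1$. Since $T$ is absorbing, more than $j/2$ checks of $v$ are not leaf checks. All but $z_v$ of them have a neighbor in $U$, so $x_v+j/2-z_v<n$. Summing over $T_1$ and using Lemma 2.4(a), we obtain
$$n(j-e)\le\sum_{v\in T_1}x_v<|T_1|\Big(n-\frac j2\Big)+\frac{|T_0|e}{2}\le a\Big(n-\frac j2\Big).$$
This says that $4ne>(j+e)j$. Therefore $e>0$ and $n>9j/4$.

The absorbing condition also gives $b_1<aj/2\le9j^2/16$. Since $w=j-e\ge7j/8$, we have $nw/b_1>7/2$. Lemma 3.1 now yields
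$$b_1>\frac{49}{64}\cdot\frac{36}{49}\,j^2=\frac{9}{16}\,j^2,$$
a contradiction. □

We next consider elementary trapping sets. For $1<\alpha<2$ and $0<y\le\alpha$, put
$$\rho(\alpha,y)=\frac{(2-\alpha)(\alpha-y)}{2(\alpha-1)y}.$$
The expression $y-(2-\alpha)^2\kappa(\rho(\alpha,y))$ is continuous and strictly increasing in $y$. It is negative near $0$ and positive at $y=\alpha$. Let $\beta(\alpha)$ be its unique zero. For example, $\beta(9/8)=9/16$.

**Lemma 3.3.** *For $1<\alpha<2$, we have $\rho(\alpha,\beta(\alpha))>2$ and $\beta(\alpha)\ge(2-\alpha)^2/2$.*

*Proof.* Write $\beta=\beta(\alpha)$ and $r=\rho(\alpha,\beta)$. If $r\le2$, then $\beta\le(2-\alpha)^2/2\le1/2$, and
$$\alpha-\beta=\frac{2(\alpha-1)\beta r}{2-\alpha}\le2(\alpha-1)(2-\alpha)\le\frac12.$$
This contradicts $\alpha>1$. Hence $r>2$, and $\kappa(r)\ge1/2$ gives the second claim. □

**Theorem 3.4.** *Let $G$ be a $j$-left regular Tanner graph with girth at least 6. Let $T$ be an elementary $(a,b)$-trapping set with $b>0$ and $a<2j$. If $T$ is termatiko, then either $(a,b)=(j,j^2)$, or $a>j$ and*
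$$b>\beta(a/j)\,j^2.$$
*In both cases $b>(2j-a)^2/2$.*

*Proof.* Let $v\in T_1$ have $h_v$ leaf checks, and define $x_v$ as in the proof of Theorem 3.2. Lemma 2.4(b) gives $x_v+j-h_v\le n$ and $n\ge j$. Summing over $T_1$ gives
$$n(2j-a)-b\le|T_1|(n-j)\le a(n-j),$$
that is, $2n(a-j)\ge aj-b$.

If $a=j$, this forces $b=j^2$. Otherwise it gives $n(2j-a)/b\ge\rho(a/j,b/j^2)$. By Lemma 3.1,
$$b/j^2>(2-a/j)^2\,\kappa\big(\rho(a/j,b/j^2)\big),$$
so $b/j^2>\beta(a/j)$. The last statement follows from Lemma 3.3. □

**Example 3.5.** For $j=3$, the inequality $b>(2j-a)^2/2$ fails for $(a,b)=(3,3)$ and $(4,2)$. This recovers [6, Proposition 3.7]. For general $j$, it shows that an elementary $(a,2)$-trapping set can be termatiko only if $a\ge2j-1$.

## 4 Constructions in girth six

We first show that for sets slightly larger than those of Theorem 3.4 there is no obstruction at all.

**Theorem 4.1.** *Let $T$ be an elementary $(a,b)$-trapping set such that $G_T$ is $j$-left regular and has no 4-cycle. Suppose that $aj+b\ge2j(j+1)$, as holds whenever $a\ge2j+2$. Then variable nodes can be added to $G_T$ to give a $j$-left regular Tanner graph of girth at least 6 in which $T$ is termatiko.*

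*Proof.* There are $(aj+b)/2$ checks. Write this number as $kj+s$, where $0\le s<j$ and $k\ge j+1$. Extend the normal graph by representing each leaf check as an edge to a new vertex of degree one. We modify this graph as follows.

1. If $|T_1|\ge j$, choose $j$ leaf checks at distinct nodes, and add to $G_T$ a variable node $u_0$ adjacent to them. Delete $s$ of the corresponding edges, and identify the new endpoints of the other $j-s$.
2. If $|T_1|<j$, then at most $j(j-1)$ checks have a neighbor in $T_1$. At least $2j$ edges therefore lie inside $T_0$. Delete $s$ of them.

In either case we obtain a simple graph with $kj$ edges and maximum degree at most $j$. By Vizing's theorem [12], it has a proper edge coloring with $k$ colors. If two color classes differ in size by at least two, their union has a path component on which exchanging the colors reduces the difference. We may therefore assume that every class has exactly $j$ edges.

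For each class, add a variable node adjacent to the corresponding checks. These nodes share no checks with each other. Each shares at most one check with any node of $T$, and at most one with $u_0$. Thus no 4-cycle is created. Every check satisfies Condition I, except those whose edges were deleted in case 2, which satisfy Condition II. □

**Remark 4.2.** The bound $2j+2$ cannot be replaced by $2j-1$. Take a $j$-regular graph on $2j-2$ vertices, delete a matching of size $\lfloor(j-1)/2\rfloor$, and join its endpoints to a new vertex $v$. The result is a normal graph with $T_1=\{v\}$. If $T$ were termatiko in girth at least 6, then by Lemma 2.4(a) every node of $U$ would be adjacent to a leaf check of $v$. The other checks of $v$ would then fail Condition I, contrary to Lemma 2.4(b).

To approach the bounds of Section 3, almost every pair of nodes of $U$ must share a leaf check. We arrange this with resolvable designs.

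A *$k$-RGDD of type $g^p$* has $gp$ points, divided into $p$ groups of size $g$. It has $g(p-1)/(k-1)$ *parallel classes*, each of which partitions the points into blocks of size $k$. Two points lie in exactly one common block if they are in different groups, and in none otherwise. We use three known results.

- **(R1)** Fix $k\ge2$ and a multiple $g$ of $k(k-1)$. A $k$-RGDD of type $g^p$ exists for all sufficiently large $p$ (Chan, Dukes, Lamken and Ling [13]).
- **(R2)** For fixed $q$, there are $q-1$ mutually orthogonal Latin squares of every sufficiently large order $p$ (Chowla, Erdős and Straus [14]). Equivalently, there is a $q$-RGDD of type $p^q$.
- **(R3)** Suppose that each element of a finite set has a weight in $[0,1]$ and lies in at most $\Delta$ members of a family of subsets. Then the weights can be rounded to $0$ or $1$ so that the weight of each subset changes by at most $\Delta$ (Beck and Fiala [15]).

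**Lemma 4.3.** *Fix $m\ge2$ and an odd prime power $q$ that is sufficiently large in terms of $m$. Let $\mu_0,\mu_1,\mu_2$ be positive multiples of $1/q$ with sum 1. Put $\sigma=(m-1)\mu_1+m\mu_2$, and assume that $\mu_0\sigma\le q/(q+1)$.*

*There is an integer $L$ such that, for every positive multiple $n$ of $L$, there is a Tanner graph with no 4-cycle whose variable nodes form disjoint sets $T$ and $U$ of sizes $a=n/\sigma$ and $n$, and whose checks are of the following three kinds.*

| Kind | Neighbors in $T$ | Neighbors in $U$ | Number at each $v\in T$ | Number at each $u\in U$ |
|---|---|---|---|---|
| 0 | $2$ | $1$ | $\mu_0n$ | $\mu_0a/2$ |
| 1 | $1$ | $m$ | $\mu_1n/m-s_v$ | $\mu_1a-m(m+1)$ |
| 2 | $1$ | $m+1$ | $\mu_2n/(m+1)$ | $\mu_2a$ |

*Here $s_v\ge0$ and $\sum_{v\in T}s_v=(m+1)n$.*

*Proof.* Put $g=(m-1)m(m+1)$, $h=n/q^2$ and $p=h/g$. Choose $L$ so that $p$ is large and the finitely many rational multiples of $n$ used below as counts are integers.

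Divide $U$ into *cells* $U_x$ of size $h$, indexed by the points $x$ of the affine plane of order $q$. For a line $\ell$, let $U_\ell=\bigcup_{x\in\ell}U_x$.

A *type* consists of one of the $q+1$ directions of the plane, together with a labeling of the $q$ lines in that direction in which $\mu_iq$ lines receive label $i$, for $i=0,1,2$. Let $P$ be the number of such labelings for one direction. Divide $T$ equally among the $(q+1)P$ types. A node $v\in T$ *gives label $i$* to the lines that have label $i$ in its type, and also to their points. Each point is given label $i$ by exactly $\mu_ia$ nodes.

*Checks of kinds 1 and 2.* A line $\ell$ is given label $i$ by $D_i=\mu_ia/(q+1)$ nodes. Note that
$$(m-1)D_1+mD_2=\frac{n}{q+1}=(q-1)h+\frac{h}{q+1}.\tag{1}$$
Since $\mu_1\ge1/q$ and $\sigma\le m$, we have $(m-1)D_1\ge h/(q+1)$. Hence $mD_2\le(q-1)h$.

Divide each cell into $p$ sets of size $g$. On the $qp$ such sets in $U_\ell$, place a $q$-RGDD of type $p^q$ whose groups correspond to the cells. It has $p$ parallel classes. For $k\in\{m,m+1\}$, we may refine one of these classes by placing a $k$-RGDD of type $g^q$ on each of its blocks. This produces $g(q-1)/(k-1)$ partitions of $U_\ell$ into $k$-sets.

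Refine $mD_2/(g(q-1))\le p$ of the classes with $k=m+1$, and the rest with $k=m$. We obtain $D_2$ partitions into $(m+1)$-sets. By (1), the number of partitions into $m$-sets is
$$D_1-\frac{h}{(m-1)(q+1)}.$$

To supply the remainder, place an $m$-RGDD of type $g^p$ on each cell. Append $m(m+1)$ empty classes to bring its number of classes to $h/(m-1)$, and share these classes equally among the $q+1$ lines through the corresponding point. For a line $\ell$, form unions of the classes allotted to it, taking one class from each of its cells and using each class once. This gives $h/((m-1)(q+1))$ further families of disjoint $m$-sets in $U_\ell$.

For $i=1,2$, assign the $D_i$ families bijectively to the nodes that give $\ell$ label $i$. For every block $B$ of a family assigned to $v$, create a check with neighborhood $\{v\}\cup B$. The empty classes cost each node of $U$ exactly $m(m+1)$ checks of kind 1, and so cost $(m+1)n$ checks in total. The last two rows of the table follow.

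*Checks of kind 0.* Two types with different directions both give label 0 to exactly $(\mu_0q)^2$ points. Put $\lambda=h/(q\mu_0P)$. The hypothesis on $\mu_0\sigma$ says that
$$\lambda(\mu_0q)^2\le\frac{a}{(q+1)P},$$
and the right side is the number of nodes of each type. We can therefore choose $\lambda(\mu_0q)^2$ edge-disjoint perfect matchings between the nodes of the two types. Allot $\lambda$ of them to each point to which both types give label 0.

The edges allotted to a point $x$ form a graph $H_x$ on the $\mu_0a$ nodes that give $x$ label 0. Between the nodes of any two directions, $H_x$ is a regular bipartite graph of degree $\lambda\mu_0P=h/q$, and so splits into perfect matchings. Since $q+1$ is even, the complete graph on the directions splits into $q$ perfect matchings. Combining these decompositions splits $H_x$ into $h$ perfect matchings.

Assign these matchings bijectively to the nodes of $U_x$. For each edge $vv'$ of the matching assigned to $u$, create a check with neighborhood $\{v,v',u\}$. This gives the first row of the table.

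It remains to exclude 4-cycles. Two nodes of $T$ share at most one check because the matchings are edge-disjoint. Two nodes of $U$ share at most one because they lie in at most one common block. Finally, $v\in T$ gives each point $x$ a single label, and each of the three labels produces at most one check shared with a given $u\in U_x$. □

The next lemma corrects the degrees without changing the normal graph.

**Lemma 4.4.** *Consider a Tanner graph with no 4-cycle whose variable nodes form disjoint sets $T$ and $U$ of sizes $a$ and $n$, where $\lceil a/2\rceil<j\le n$. Suppose that each check has either two neighbors in $T$ and one in $U$, or one neighbor in $T$ and at least two in $U$. Suppose also that $\deg v\le j\le\deg u$ for all $v\in T$ and $u\in U$, and that*
$$\sum_{v\in T}(j-\deg v)\le(n-j)\big(j-\lceil a/2\rceil\big).\tag{2}$$
*Then there is a $j$-left regular Tanner graph of girth at least 6 in which $T$ is an elementary termatiko set with the same normal graph.*

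*Proof.* We give each check an *owner* among its neighbors in $U$. A check with two neighbors in $T$ has only one possible owner. For each leaf check, select two of its neighbors in $U$ and regard them as an edge. Orient the resulting graph so that in-degree and out-degree differ by at most one at every vertex, and let the head of each edge own its check.

If $u\in U$ has $s$ leaf checks and $f$ other checks, then $s+2f\le a$. Hence $u$ owns at most $f+\lceil s/2\rceil\le\lceil a/2\rceil$ checks.

While some $v\in T$ has degree less than $j$, choose $u\in U$ that owns fewer than $j$ checks and owns no check of $v$. Such a node exists. Indeed, by (2) at most $n-j$ nodes can have come to own $j$ checks, and at most $j-1$ nodes own a check of $v$. If $u$ is adjacent to a check of $v$, delete that edge. Then create a check with neighborhood $\{u,v\}$, owned by $u$. This step creates no 4-cycle and does not decrease $\deg u$.

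When the process ends, every node of $T$ has degree $j$. Every $u\in U$ has degree at least $j$ and owns at most $j$ checks. Delete edges from $u$ to checks it does not own until its degree is $j$. Each check still has a neighbor in $T$ and is still adjacent to its owner, so Condition I holds everywhere. □

We can now show that Theorem 3.2 is sharp up to an additive constant.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. For every $j\ge3$, some $j$-left regular Tanner graph of girth at least 6 contains an elementary absorbing set of size at most $9j/8+C$ that is termatiko and is not a stopping set.*

*Proof.* Deleting one edge from a $j$-regular graph on $2j+2$ vertices gives the normal graph of an absorbing set with $b=2$, to which Theorem 4.1 applies. By enlarging $C$, we may therefore assume that $j$ is large.

Apply Lemma 4.3 with $m=3$, a fixed large power $q$ of 3, and
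$$(\mu_0,\mu_1,\mu_2)=(2/9,\ 3/9,\ 4/9).$$
Then $\sigma=2$ and $\mu_0\sigma=4/9$. Let $n$ be the least multiple of $L$ for which $J=4n/9$ is at least $j+320$. Put $D=J-j$, so that $D\ge320$ and $D=O(1)$. We have
$$a=9J/8=9j/8+O(1).$$
The numbers of checks of kinds 0, 1 and 2 are
$$\Big(\frac J2,\ \frac J4-s_v,\ \frac J4\Big)\text{ at }v\in T,\qquad\Big(\frac J8,\ \frac{3J}8-12,\ \frac J2\Big)\text{ at }u\in U.$$

Put $d_0=D/2-5$ and $d_1=D/2+13$. Give each check of kind 0 weight $2d_0/J$, and each check of kind 1 weight $4d_1/J$. Apply (R3) with $\Delta=4$ to the sets formed by the checks of one kind at one variable node. Delete the checks whose weights are rounded to 1.

Each $v\in T$ retains between $j/2+1$ and $j/2+9$ checks of kind 0. It retains at most $J/2-d_1+4=j/2-9$ other checks, and at least $j/2-17-s_v$. Therefore
$$j-16-s_v\le\deg v\le j.$$
Each $u\in U$ satisfies
$$\deg u\ge J-12-\Big(\frac{d_0}4+4\Big)-\Big(\frac{3d_1}2+4\Big)=j+\frac D8-\frac{153}4>j.$$

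The left side of (2) is at most $16a+4n=O(j)$, while the right side has order $j^2$. Thus Lemma 4.4 applies. In the resulting graph, every vertex of the normal graph has degree strictly between $j/2$ and $j$. Hence $T$ is absorbing and is not a stopping set. □

The same construction reaches every point of the curve in Theorem 3.4.

**Theorem 4.6.** *Let $1<\alpha<2$ and $\varepsilon>0$. For all sufficiently large $j$, some $j$-left regular Tanner graph of girth at least 6 contains a termatiko elementary $(a,b)$-trapping set with $b>0$,*
$$|a/j-\alpha|<\varepsilon\quad\text{and}\quad|b/j^2-\beta(\alpha)|<\varepsilon.$$

*Proof.* Put
$$\beta=\beta(\alpha),\qquad\eta=\frac\beta\alpha,\qquad\nu=\frac{\alpha-\beta}{2(\alpha-1)},\qquad r=\frac{\nu(2-\alpha)}\beta,\qquad m=\lfloor r\rfloor.$$
By Lemma 3.3, $m\ge2$. Direct substitution gives $\nu=1-\eta+\eta r>1$. Hence the nonnegative numbers
$$\mu_0=\frac{1-\eta}\nu,\qquad\mu_1=\frac{\eta m(m+1-r)}\nu,\qquad\mu_2=\frac{\eta(m+1)(r-m)}\nu$$
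have sum 1. The equation defining $\beta$ says that $\psi(r)=\nu^2/\beta$. Therefore $\sigma=\eta\psi(r)/\nu=\nu/\alpha$, and $\mu_0\sigma=(1-\eta)/\alpha<1$. We also have
$$\nu\Big(\mu_0+\frac{\mu_1}m+\frac{\mu_2}{m+1}\Big)=1,\qquad\alpha\Big(\frac{\mu_0}2+\mu_1+\mu_2\Big)=1.\tag{3}$$

Fix a small $\theta>0$, and then a much smaller $\delta>0$. The constants in the terms $O(\theta)$ and $O(\delta)$ below depend only on $\alpha$. For a large prime $q$, approximate the $\mu_i$ within $\delta$ by positive multiples of $1/q$ with sum 1. These approximations satisfy the hypotheses of Lemma 4.3. Apply it with $n=\nu J+O(1)$, where $J=j/(1-\theta\mu_0)$. Then use (R3) to delete a fraction $\theta$ of the checks of kind 0 at every variable node, up to a bounded error.

By (3), for large $j$ all $v\in T$ and $u\in U$ satisfy
$$\deg v\le\big(1-\theta\mu_0\nu+O(\delta)\big)J,\qquad\deg u\ge\big(1-\theta\mu_0\alpha/2-O(\delta)\big)J.$$
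Since $\alpha/2<1<\nu$ and $\delta$ is much smaller than $\theta$, we get $\deg v\le j\le\deg u$.

The left side of (2) is $O(\theta)j^2$. The right side is at least $\big((\nu-1)(1-\alpha/2)-O(\theta)\big)j^2$. Thus Lemma 4.4 applies when $\theta$ is small.

In the resulting graph, $a=(\alpha+O(\theta))j$, and each node of $T$ has $(\eta+O(\theta))j$ leaf checks. Hence $b=(\beta+O(\theta))j^2$. Taking $\theta$ small enough completes the proof. □

## 5 Absorbing sets in girth eight

A matching in a graph is *induced* if no other edge joins two of its endpoints. Let $R(t)$ be the least number of vertices in a simple graph whose edges can be partitioned into $t$ induced matchings of size $t$. Such graphs are called Ruzsa–Szemerédi graphs.

Clearly $R(t)\ge2t$, and deleting edges shows that $R$ is nondecreasing. Moreover,
$$R(4t)\le16R(t).\tag{4}$$
To see this, arrange 16 disjoint copies of a graph in four rows of four, and merge corresponding matchings within each row.

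Let $A(j)$ be the least size of an elementary absorbing set that is termatiko and is not a stopping set, taken over all $j$-left regular Tanner graphs of girth at least 8.

**Theorem 5.1.** *For every $j\ge3$,*
$$R(j)/64\le A(j)\le14R(j).$$

*Proof.* We begin with the lower bound. Let $T$ be such a set. Given a set $X$ of variable nodes, call a check *heavy* if it has at least three neighbors in $X$. We claim that there is a set $X$ with $|X|\le4a$ that contains at least $j/2$ nodes each having at least $j/2$ heavy checks. There are three cases.

1. Suppose that $n\ge3a$. Choose $U'\subseteq U$ of size $3a$, and let $X=T\cup U'$. Of the $3aj$ edges at $U'$, at most $|N(T)|\le aj$ end at a check with only one neighbor in $U'$. The others end at heavy checks. If $k$ nodes of $U'$ have at least $j/2$ heavy checks, then $2aj\le kj+(3a-k)j/2$. Hence $k\ge a\ge j$.
2. Suppose that $n<3a$ and $|T_1|\ge j/2$. Let $X=T\cup U$. Each node of $T_1$ has more than $j/2$ checks with $d(c)=2$, and these are heavy by Lemma 2.4(b).
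3. Suppose that $n<3a$ and $|T_1|<j/2$. Again let $X=T\cup U$. By Lemma 2.4, $U$ has at least $j$ nodes, and each has fewer than $j/2$ leaf checks. Its other checks are heavy.

This proves the claim. Choose $t=\lceil j/4\rceil$ of these nodes, say $x_1,\dots,x_t$. Each has at least $\lceil j/2\rceil-(t-1)\ge t$ heavy checks that it shares with no other chosen node. For each of $t$ such checks of $x_i$, select two neighbors in $X\setminus\{x_i\}$ and join them by an edge. Let $M_i$ be the set of these edges.

Since $G$ has no 4-cycle, the $M_i$ are edge-disjoint matchings of size $t$. An edge of another $M_l$ joining endpoints of two edges of $M_i$ would give a 6-cycle of $G$ through $x_i$. The matchings are therefore induced in their union, and $R(t)\le4a$. By (4), $R(j)\le64a$.

For the upper bound, take a graph attaining $R(j-1)$. It has no isolated vertices, and its maximum degree is at most $j-1$. Let $F$ consist of three disjoint copies of its bipartite double cover. Induced matchings lift to induced matchings of the cover. Since $3(j-1)\ge2j$, the graph $F$ contains edge-disjoint induced matchings $M_1,\dots,M_{2j}$, each of size $j-1$. Its left side $Y$ and right side $Z$ both have size $p=3R(j-1)\ge j$.

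We extend $F$ to a $j$-regular bipartite graph. Add a left set $Y'$ and a right set $Z'$, each cyclically ordered and of size $p$. Taking the vertices of $Z$ in turn, join each to the next vertices of $Y'$ in cyclic order until its degree is $j$. This adds at most $jp$ edges, so degrees in $Y'$ are at most $j$. In the same way, join the vertices of $Y\cup Y'$ to $Z'$ until their degrees are $j$. This adds exactly $jp$ edges, so every vertex of $Z'$ also has degree $j$.

The resulting graph is simple and contains $F$ as an induced subgraph. Every vertex of $Y$ has a neighbor in $Z$, and every vertex of $Z$ has a neighbor in $Y'$. Hence each of its components $C_1,\dots,C_{k-1}$ meets $Y'$.

Add two further components $C_0$ and $C_k$, each a copy of $K_{j,j}$. In each $C_i$, choose an edge $y_iz_i$ with $y_i$ on the left, taking $y_i\in Y'$ when $0<i<k$. Delete these edges, and add $y_iz_{i+1}$ for $0\le i<k$. Call the result $H$.

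The graph $H$ is bipartite and still contains $F$ as an induced subgraph. All its degrees are $j$, except that $z_0$ and $y_k$ have degree $j-1$. It is therefore the normal graph of an elementary $(a,2)$-absorbing set $T$ with $T_1=\{z_0,y_k\}$ and
$$a=4p+4j\le14R(j).$$

Let $c_1,\dots,c_{2j}$ be the checks of $z_0$ and $y_k$. For each $i$, add a variable node $u_i$ adjacent to $c_i$ and to the $j-1$ checks represented by $M_i$. Every check of a node in $T_1$ now satisfies Condition I, and every other check has two neighbors in $T_0$. Thus $T$ is termatiko.

The nodes $u_i$ share no checks with each other, and each shares at most one with any node of $T$. Hence there is no 4-cycle, and a 6-cycle contains at most one $u_i$. A 6-cycle containing none would give a triangle in $H$. A 6-cycle through $u_i$ would give two adjacent vertices of $H$ lying on different checks of $u_i$. This is impossible, because $M_i$ is induced and the nodes of $T$ on $c_i$ have no neighbor in $F$. The girth is therefore at least 8. □

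**Remark 5.2.** The graph $H$ above is connected, because a regular bipartite graph of degree at least two has no bridge. The set $T$ therefore contains no nonempty stopping set. The same is true of the sets constructed for large $j$ in Theorems 4.5 and 4.6, in which every node has a leaf check.

**Corollary 5.3.** *As $j\to\infty$, we have $A(j)/j\to\infty$ and $A(j)\le j\,e^{O(\sqrt{\log j})}$.*

*Proof.* Ruzsa and Szemerédi [10] proved that a graph on $p$ vertices that is a union of at most $p$ induced matchings has $o(p^2)$ edges. Taking $p=R(j)$ gives $R(j)/j\to\infty$.

For the upper bound we use their construction. By Behrend's theorem [16], for some $p\le j\,e^{O(\sqrt{\log j})}$ there is a set $S\subseteq\{1,\dots,p\}$ of size $j$ with no three-term arithmetic progression. Between two copies of $\{1,\dots,3p\}$, take the edge-disjoint matchings
$$M_x=\{(x+s,\ x+2s):s\in S\},\qquad1\le x\le j.$$
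If $(x+s,x+2s')$ is an edge of their union with $s,s'\in S$, then $2s'-s\in S$, so $s=s'$. The matchings are thus induced, and $R(j)\le6p$. Now apply Theorem 5.1. □

## 6 Conclusion

We studied absorbing and trapping sets that obstruct the IPA without being stopping sets. In girth at least 6, the smallest such absorbing set has size $9j/8+O(1)$. For elementary trapping sets with $j<a<2j$, we found the asymptotically smallest possible number of odd-degree checks. In girth at least 8, the smallest such elementary absorbing set has the same order as $R(j)$, so progress on either quantity transfers to the other.

Several questions remain. The exact minimum in Theorems 3.2 and 4.5 is not determined. The least size from which every elementary trapping set can be made termatiko in girth 6 is one of $2j$, $2j+1$ and $2j+2$. It would also be interesting to find the analogue of Theorem 3.4 for non-elementary sets, and to treat girth 10 and above.

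## References

[1] V. Chandar, D. Shah, and G. Wornell, "A simple message-passing algorithm for compressed sensing," in *Proc. IEEE International Symposium on Information Theory*, 2010, pp. 1968–1972.

[2] Y. Yakimenka and E. Rosnes, "Failure analysis of the interval-passing algorithm for compressed sensing," *IEEE Transactions on Information Theory*, vol. 66, pp. 2466–2486, 2020.

[3] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Transactions on Information Theory*, vol. 48, pp. 1570–1579, 2002.

[4] T. Richardson, "Error floors of LDPC codes," in *Proc. 41st Allerton Conference on Communication, Control, and Computing*, 2003, pp. 1426–1435.

[5] L. Dolecek, "On absorbing sets of structured sparse graph codes," in *Proc. Information Theory and Applications Workshop*, 2010, pp. 1–5.

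[6] K. F. Benson, J. Bolkema, K. Haymaker, C. Kelley, S. Kingan, G. L. Matthews, and E. Năstase, "Analysis of termatiko sets in measurement matrices," manuscript dated March 8, 2021.

[7] S. Habib and J. Kliewer, "Algebraic optimization of binary spatially coupled measurement matrices for interval passing," arXiv:1809.05647, 2018.

[8] M. Karimi and A. H. Banihashemi, "On characterization of elementary trapping sets of variable-regular LDPC codes," arXiv:1308.1259, 2013.

[9] A. Dehghan and A. H. Banihashemi, "From cages to trapping sets and codewords: A technique to derive tight upper bounds on the minimum size of trapping sets and minimum distance of LDPC codes," arXiv:1711.10539, 2017.

[10] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, Colloq. Math. Soc. János Bolyai, vol. 18, 1978, pp. 939–945.

[11] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Transactions on Information Theory*, vol. 8, pp. 203–207, 1962.

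[12] V. G. Vizing, "On an estimate of the chromatic class of a $p$-graph," *Diskretnyi Analiz*, vol. 3, pp. 25–30, 1964.

[13] J. H. Chan, P. J. Dukes, E. R. Lamken, and A. C. H. Ling, "The asymptotic existence of resolvable group divisible designs," *Journal of Combinatorial Designs*, vol. 21, pp. 112–126, 2013.

[14] S. Chowla, P. Erdős, and E. G. Straus, "On the maximal number of pairwise orthogonal Latin squares of a given order," *Canadian Journal of Mathematics*, vol. 12, pp. 204–208, 1960.

[15] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, pp. 1–8, 1981.

[16] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proceedings of the National Academy of Sciences*, vol. 32, pp. 331–332, 1946.
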